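# Bandwidth Search for Covariate Adjustments in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a randomized experiment, the efficient influence function estimator with a leave-one-out kernel adjustment is unbiased at every fixed bandwidth. We ask how much bias an analyst can create by choosing the bandwidth after seeing the results. We consider local constant and ridge-stabilized local linear fits with a compactly supported Lipschitz kernel, bounded outcomes, a fixed number $d\ge2$ of bounded covariates, and bounded windows of volume at least of order $n^{-\gamma}$, $\gamma<1$. No smoothness of the regression function is assumed. The worst-case bias has exact order $n^{-1/2}$ with a common bandwidth, $(\log\log n/n)^{1/2}$ with one bandwidth per covariate, and $(\log n/n)^{1/2}$ with a bandwidth matrix. Both logarithmic factors disappear if the covariates have a square-integrable density. With a common bandwidth or such a density, every data-dependent choice that gives a consistent adjustment is efficient, including cross-validation. With separate bandwidths and an unrestricted density, a consistent adjustment need not even give $\sqrt n$-consistency.

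JEL Classification: C13, C14, C21

Keywords: *Randomized experiment, covariate adjustment, bandwidth choice, specification search.*

## 1. INTRODUCTION

Known assignment probabilities make covariate adjustment forgiving. Rothe (2020) shows that an estimator based on the efficient influence function (EIF) remains asymptotically normal around the average treatment effect when the regression adjustment is heavily oversmoothed. Its leave-one-out version is exactly unbiased (see also Wager et al., 2016). A wide range of bandwidths can therefore be defended.

This robustness also lets the analyst compute many defensible estimates and report the most attractive one. Rothe (2020) notes that data-dependent tuning requires some "discipline". His leave-one-out expansion covers a smooth regression function, a regular covariate density, and a non-random bandwidth $h\propto n^{-\theta}$ with $\theta<2/(3d)$. From it he argues for cross-validation when $d<8$.

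In this paper, we ask what happens without any discipline. We let the analyst pick any bounded smoothing window with volume at least of order $n^{-\gamma}$, where $\gamma<1$, by an arbitrary rule. We assume bounded data, overlap, and a compactly supported Lipschitz kernel, and we stabilize local linear fits with a ridge term. For fixed $d\ge2$, the largest attainable bias, multiplied by $\sqrt n$, behaves as follows.

| Search over | Arbitrary covariates | Square-integrable density |
|---|---|---|
| A common bandwidth | $\asymp1$ | $O(1)$ |
| One bandwidth per covariate | $\asymp\sqrt{\log\log n}$ | $O(1)$ |
| A bandwidth matrix | $\asymp\sqrt{\log n}$ | $O(1)$ |

Unbounded manipulation thus requires both very elongated windows and an irregular covariate distribution. A rough regression function is not enough. The same distinction governs efficiency: in the cases where the table shows a bounded entry, any rule that yields a consistent adjustment yields an efficient estimator. This can fail with separate bandwidths, even for a fixed distribution with continuous covariates.

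The closest work is Armstrong and Kolesár (2018), who study bandwidth search for kernel estimates at a point. There, a single bandwidth already requires critical values that grow like the square root of the iterated logarithm of its range. Lu and Ding (2025) study search over subsets of a fixed list of linear controls in experiments, and Biau (2026) relates the effect of analytic search to the supremum of a Gaussian process. Uniform-in-bandwidth results for kernel and two-step estimators (Einmahl and Mason, 2005; Escanciano et al., 2014) use conditions on the covariate density, and control the bias through smoothness. Here the bias of the adjustment is the main difficulty. It need not vanish at any rate, and we must count how many different forms it can take. To our knowledge, neither the rates in the table nor the efficiency results have been obtained before.

Section 2 defines the estimator and the bandwidth classes. Section 3 derives the rates, Section 4 treats efficiency, and Section 5 concludes. Proofs are in the Appendix.

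## 2. SETUP

2.1. **Model.** We observe i.i.d. data $(Y_i,T_i,X_i)$, $i=1,\dots,n$, with covariates $X_i\in\mathbb R^d$, treatment $T_i\in\{0,1\}$, and outcome $Y_i=Y_i(T_i)$. Given $X_i$, treatment is independent of the potential outcomes and has known probability $\pi(X_i)$. The target is $\tau=\mathbb E(Y_i(1)-Y_i(0))$. For a function $m(t,x)$, put

$$\psi_i(m)=m(1,X_i)-m(0,X_i)+\frac{T_i(Y_i-m(1,X_i))}{\pi(X_i)}-\frac{(1-T_i)(Y_i-m(0,X_i))}{1-\pi(X_i)}.$$

This has mean $\tau$ for every bounded $m$. Its variance is smallest at $\mu(t,x)=\mathbb E(Y_i|T_i=t,X_i=x)$, where it equals the efficiency bound $V_{\rm eff}$ of Hahn (1998).

2.2. **The Estimator.** Let $K$ be a kernel, $H$ a symmetric positive definite bandwidth matrix, and $u_{ij}=H^{-1}(X_j-X_i)$. Define $\hat\mu_{-i,H}(t,X_i)$ as the intercept $a$ that, together with $b\in\mathbb R^d$, minimizes

$$\sum_{j\ne i}\mathbf 1\{T_j=t\}K(u_{ij})\big[(Y_j-a-b'u_{ij})^2+\lambda|b|^2\big]+a^2+|b|^2 .$$

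Here $\lambda>0$ is fixed, and can be as small as desired. The ridge terms, in the spirit of Seifert and Gasser (1996), keep the fit defined when the covariates are discrete or a window is empty. All results also hold for the local constant fit, which sets $b=0$. The EIF estimator and its variance estimate are

$$\hat\tau(H)=\frac1n\sum_{i=1}^n\psi_i(\hat\mu_{-i,H}),\qquad \hat V(H)=\frac1n\sum_{i=1}^n\big(\psi_i(\hat\mu_{-i,H})-\hat\tau(H)\big)^2 .$$

The conventional confidence interval is $\hat\tau(H)\pm z_{1-\alpha/2}(\hat V(H)/n)^{1/2}$.

The population fit $\mu_H(t,x)$ is the intercept that minimizes $\mathbb E\big(\mathbf 1\{T=t\}K(u)[(Y-a-b'u)^2+\lambda|b|^2]\big)$, where $u=H^{-1}(X-x)$. We measure its error by

$$\rho(H)^2=\mathbb E\big((\mu_H(T,X)-\mu(T,X))^2\big).$$

2.3. **Bandwidth Classes.** Fix $\gamma\in(0,1)$ and $R\ge1$, and let

$$\mathcal H_n^{\rm all}=\{H:\|H\|\le1,\ \det H\ge n^{-\gamma}\}.$$

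Let $\mathcal H_n^{\rm diag}$ consist of its diagonal elements. Let $\mathcal H_n^{\rm bal}$ consist of its *balanced* elements, whose largest and smallest eigenvalues have ratio at most $R$. The case $R=1$ is a common bandwidth. Larger values of $R$ also allow a bounded, data-dependent standardization of the covariates.

For non-random $H$ we have $\mathbb E\hat\tau(H)=\tau$. The largest scaled bias that a rule with values in $\mathcal H$ can produce under the distribution $P$ is

$$B_n(\mathcal H,P)=\mathbb E\sup_{H\in\mathcal H}\sqrt n\,(\hat\tau(H)-\tau).$$

## 3. THEORETICAL RESULTS

3.1. **Regularity Conditions.** The dimension $d$ and a constant $\epsilon\in(0,1/2]$ are fixed throughout.

**Assumption 1.** *$|Y_i|\le1$, $|X_i|\le1$, and $\epsilon\le\pi(X_i)\le1-\epsilon$.*

We write $\mathcal P$ for the set of all such distributions. The covariates may be discrete, continuous or singular, and $\mu$ only has to be measurable.

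**Assumption 2.** *The kernel $K:\mathbb R^d\to[0,1]$ is Lipschitz, $K(0)>0$, and $K(u)=0$ for $|u|\ge1$.*

After rescaling, this covers the product and radial versions of the triangular, Epanechnikov and biweight kernels.

3.2. **A Uniform Expansion.** We first show that sampling noise in the adjustment offers nothing to search over.

**Theorem 1.** *Suppose that Assumptions 1–2 hold, and let $0<\kappa<(1-\gamma)/2$. There is a constant $C$, not depending on $n$ or $P$, such that*

$$\mathbb E\sup_{H\in\mathcal H_n^{\rm all}}\Big|\sqrt n(\hat\tau(H)-\tau)-\frac1{\sqrt n}\sum_{i=1}^n(\psi_i(\mu_H)-\tau)\Big|\le Cn^{-\kappa},\tag{3.1}$$

$$\mathbb E\sup_{H\in\mathcal H_n^{\rm all}}\Big(\frac1n\sum_{i=1}^n\big(\hat\mu_{-i,H}(t,X_i)-\mu_H(t,X_i)\big)^2\Big)^{1/2}\le Cn^{-\kappa},\quad t=0,1.\tag{3.2}$$

For the stabilized fit, this covers $h\propto n^{-\theta}$ for every $\theta<1/d$. It reduces our question to one about the size of the non-random family $\{\mu_H\}$.

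3.3. **The Bias from Bandwidth Search.** Our main result gives the worst-case order of the bias in each class.

**Theorem 2.** *Suppose that Assumption 2 holds. Then, as $n\to\infty$:*

*(i) $\sup_{P\in\mathcal P}B_n(\mathcal H_n^{\rm bal},P)\asymp1$;*

*(ii) $\sup_{P\in\mathcal P}B_n(\mathcal H_n^{\rm diag},P)\asymp\sqrt{\log\log n}$ if $d\ge2$;*

*(iii) $\sup_{P\in\mathcal P}B_n(\mathcal H_n^{\rm all},P)\asymp\sqrt{\log n}$ if $d\ge2$.*

*The upper bounds also hold for $\mathbb E\sup_H\sqrt n|\hat\tau(H)-\tau|$. In cases (ii) and (iii), there are distributions $P_n\in\mathcal P$ with $V_{\rm eff}=1$ and bandwidth rules for which the coverage of the conventional interval tends to zero.*

The upper bounds in (ii) and (iii) come from counting bandwidths. The same count would give $\sqrt{\log\log n}$ in (i), since a common bandwidth can be halved about $\log n$ times. It is wasteful there because the fits approximately follow a bounded martingale as the window shrinks. They can therefore change appreciably at only a bounded number of scales, whatever the covariate distribution.

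Elongated windows have no such structure. In our lower bounds, each of many window shapes pairs every cluster of covariate values with a different partner. Each shape then gives the analyst a substantially new draw of the estimation error. These examples need strongly clustered covariates, as the next result shows.

**Theorem 3.** *Suppose that Assumptions 1–2 hold and that $X_i$ has a density with $\int f_X^2\le\bar f$. Then*

$$\mathbb E\sup_{H\in\mathcal H_n^{\rm all}}\sqrt n|\hat\tau(H)-\tau|\le C,$$

*where $C$ does not depend on $n$, and depends on $P$ only through $\bar f$.*

The density need not be continuous or bounded away from zero, and its support can have any shape.

## 4. EFFICIENCY WITH DATA-DEPENDENT BANDWIDTHS

4.1. **Sufficient Conditions.** A bias of order $n^{-1/2}$ can still distort inference. In the cases where the bias is at most of this order, consistency of the selected adjustment is all the discipline that is needed.

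**Theorem 4.** *Suppose that Assumptions 1–2 hold for a fixed $P$ with $V_{\rm eff}>0$. Let $\hat H\in\mathcal H_n^{\rm all}$ satisfy $\rho(\hat H)=o_P(1)$, which holds in particular if $\|\hat H\|=o_P(1)$. Suppose also that (a) $\hat H\in\mathcal H_n^{\rm bal}$, or (b) $X_i$ has a square-integrable density, or (c) $\hat H$ is non-random. Then*

$$\sqrt n(\hat\tau(\hat H)-\tau)=\frac1{\sqrt n}\sum_{i=1}^n(\psi_i(\mu)-\tau)+o_P(1),\qquad \hat V(\hat H)=V_{\rm eff}+o_P(1),$$

*and the coverage of the conventional interval tends to $1-\alpha$.*

Under (a) or (b), the analyst may even minimize the $p$-value over a range of bandwidths whose upper end tends to zero arbitrarily slowly. Cross-validation needs no such upper end.

**Corollary 1.** *Suppose that Assumptions 1–2 hold for a fixed $P$ with $V_{\rm eff}>0$. Let $\hat H$ minimize $n^{-1}\sum_i(Y_i-\hat\mu_{-i,H}(T_i,X_i))^2$ over $\mathcal H_n^{\rm bal}$. Then the conclusions of Theorem 4 hold, whatever the dimension $d$. If $X_i$ has a square-integrable density, the same is true for minimization over $\mathcal H_n^{\rm diag}$ or $\mathcal H_n^{\rm all}$.*

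4.2. **A Counterexample.** Square-integrability in condition (b) cannot be dropped, even for diagonal matrices.

**Theorem 5.** *Suppose that Assumption 2 holds and $d\ge2$. There is a fixed $P\in\mathcal P$, with $\pi\equiv1/2$, $V_{\rm eff}=1$ and a covariate density, and a rule $\hat H\in\mathcal H_n^{\rm diag}$ with $\|\hat H\|\to0$, such that $\sqrt n(\hat\tau(\hat H)-\tau)\to\infty$ in probability.*

By Theorem 4(c), every non-random sequence in this class that tends to zero is efficient under the same $P$. The failure is due to the search alone.

## 5. CONCLUSIONS

With bounded data and stabilized kernel fits, searching over the size of the smoothing window moves the EIF estimator by at most a constant multiple of $n^{-1/2}$. It has no first-order effect if the selected adjustment is consistent. Searching over the shape of the window is equally safe under a square-integrable density, but not in general. Bounding the ratio of the bandwidths restores the guarantee for all covariate distributions. We have not treated unbounded outcomes, growing dimension or local linear fits without a ridge, and we do not know whether cross-validation itself can fail as in Theorem 5.

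## A. PROOFS

A.1. **Preliminaries.** Constants $c,C>0$ may change between lines. They depend only on $d,\epsilon,\gamma,\lambda,R,K$ and, where these appear, on $\kappa$, $\bar f$ and moment orders. We take $n\ge2$. For any $m,\tilde m$,

$$\psi_i(m)-\psi_i(\tilde m)=\sum_{t=0,1}D_{ti}\,(m-\tilde m)(t,X_i),\qquad D_{ti}=\frac{\pi(X_i)-T_i}{P(T_i=t|X_i)}.$$

The $D_{ti}$ are bounded and have mean zero given $X_i$. Upper bounds can thus be proved for each arm separately. We take $t=1$, drop it from the notation, and put $\nu(dy)=P(T=1,X\in dy)$. Note that $\epsilon P_X\le\nu\le P_X$.

*The smoother.* Let $z(u)=(1,u')'$ and $M(u)=z(u)z(u)'+\lambda\,{\rm diag}(0,I_d)$, or $z=M=1$ for the local constant fit. Then $M(u)e_1=z(u)$, and $cI\preceq M(u)\preceq CI$ for $|u|\le1$. The functions $Kz$ and $KM$ are Lipschitz. For $x$ in the support of $\nu$, write $u=H^{-1}(y-x)$ and

$$k_H(x)=\int K(u)\,\nu(dy),\quad G_H(x)=\int K(u)M(u)\,\nu(dy),\quad b_H(x)=\int K(u)z(u)f(y)\,\nu(dy).$$

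Put $\beta_H=G_H^{-1}b_H$ and $A_Hf=e_1'\beta_H$, so that $\mu_H=A_H\mu$. Since $G_H\succeq ck_HI$,

$$A_H1=1,\qquad|\beta_H(x)|\le\frac C{k_H(x)}\int K(u)|f(y)|\,\nu(dy).\tag{A.1}$$

Similarly, with $K_{ij}=K(u_{ij})$, the sample coefficient is $\hat\beta_i=(I+\hat G_i)^{-1}\hat b_i$, where

$$\hat G_i=\sum_{j\ne i}T_jK_{ij}M(u_{ij}),\qquad\hat b_i=\sum_{j\ne i}T_jK_{ij}z(u_{ij})Y_j .$$

It satisfies $|\hat\beta_i|\le C$. We compare solutions of two systems $G\beta=b$ and $\tilde G\tilde\beta=\tilde b$ through

$$\beta-\tilde\beta=G^{-1}\big(b-\tilde b-(G-\tilde G)\tilde\beta\big).\tag{A.2}$$

*Covering inequalities.* The following argument is from distribution-free regression theory (Devroye and Wagner, 1980). Choose $r>0$ with $K(u)\ge c$ for $|u|\le r$. Call a set $Q$ small if $|H^{-1}(y-x)|\le r$ for all $x,y\in Q$. On such a set $k_H\ge c\nu(Q)$, so $\int_Qk_H^{-1}d\nu\le C$. An ellipsoid $\{x:|u|\le2\}$ is covered by $C$ small sets. If $\|H\|\le1$, the unit ball is covered by $C/\det H$ of them. Hence

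$$\sup_y\int\frac{\mathbf 1\{|u|\le2\}}{k_H(x)}\nu(dx)\le C,\qquad\int\frac{d\nu}{k_H}\le\frac C{\det H}.\tag{A.3}$$

With $n_i=1+\sum_{j\ne i}K_{ij}$, the same argument gives, for every sample,

$$\max_j\sum_{i\ne j}\frac{K_{ij}}{n_i}\le C,\qquad\sum_i\frac1{n_i}\le\frac C{\det H}.\tag{A.4}$$

Let $\|\cdot\|_1$ be the $L_1(\nu)$ norm. By (A.1), (A.3) and Fubini's theorem,

$$\|A_Hf\|_1\le C\|f\|_1,\qquad\int\frac{\nu\{y:|u|\le2\}}{k_H(x)}\,\nu(dx)\le C.\tag{A.5}$$

If $\|\tilde H^{-1}H-I\|\le\eta\le1/2$, replacing $H$ by $\tilde H$ changes $Kz$ and $KM$ by at most $C\eta\mathbf 1\{|u|\le2\}$. Then (A.2) and (A.5) give

$$\|\mu_H-\mu_{\tilde H}\|_1\le C\eta.\tag{A.6}$$

*Discretization.* Since $\|H^{-1}\|\le n$ on $\mathcal H_n^{\rm all}$, any non-random $\mathcal H\subset\mathcal H_n^{\rm all}$ has a subset $\mathcal H^*$ of at most $n^C$ elements whose inverses are $n^{-d-2}$-dense among those of $\mathcal H$. By (A.2), moving to the nearest element changes $\hat\beta_i$ by at most $Cn^{-d-1}$. It changes $\mu_H(x)$ by at most $Cn^{-d-2}/\nu\{y:|y-x|\le r/n\}$. The reciprocal of this denominator has integral at most $Cn^d$, by the covering argument above. So the largest average absolute change in the fitted values has expectation at most $Cn^{-2}$. The suprema of sample averages and normalized sums below can therefore be taken over $\mathcal H^*$, at an expected cost of $O(1/n)$.

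A.2. **Proof of Theorem 1.** Fix $H$ and $p\ge2$, and let $g_i=\hat\mu_{-i,H}(X_i)-\mu_H(X_i)$. If $U$ is a sum of independent $[0,1]$-valued variables, the Chernoff and Rosenthal inequalities give, for each $q\ge2$,

$$\|(1+U)^{-1}\|_{L_q}\le C/(1+\mathbb EU),\qquad\|1+U\|_{L_q}\le C(1+\mathbb EU).\tag{A.7}$$

*Step 1: the size of $g_i$.* Condition on $X_i$, and put $\beta=\beta_H(X_i)$ and $s=1+(n-1)k_H(X_i)$. Then

$$\hat\beta_i-\beta=(I+\hat G_i)^{-1}(\hat b_i-\hat G_i\beta-\beta).$$

The vector $\hat b_i-\hat G_i\beta$ is a sum of independent mean-zero terms bounded by $CT_jK_{ij}$. Its $L_q$ norm is at most $C\sqrt s$ by Rosenthal's inequality. By (A.7), the $L_q$ norms of $\|(I+\hat G_i)^{-1}\|$ and $n_i$ are at most $C/s$ and $Cs$. Hölder's inequality gives

$$\mathbb E\big(n_i^{p/2}|g_i|^p\big)\le C.\tag{A.8}$$

*Step 2: the influence of other units.* Now condition on all covariates, and let $\|\cdot\|_*$ be the conditional $L_p$ norm. Let $\Delta_jF=F-\mathbb E_jF$, where $\mathbb E_j$ integrates out $(T_j,Y_j)$. For distinct $i,j,l$, multiply the weights of units $j$ and $l$ in $\hat\beta_i$ by $v,w\in[0,1]$. Write $\Gamma$ for the resulting matrix $I+\hat G_i$. Then

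$$\partial_v\hat\beta_i=\Gamma^{-1}T_jK_{ij}\big(z(u_{ij})Y_j-M(u_{ij})\hat\beta_i\big),$$

$$\partial_w\partial_v\hat\beta_i=-\Gamma^{-1}\big(T_lK_{il}M(u_{il})\,\partial_v\hat\beta_i+T_jK_{ij}M(u_{ij})\,\partial_w\hat\beta_i\big).$$

Uniformly in $v,w$, we have $|\hat\beta_i|\le C$ and $\|\Gamma^{-1}\|\le C/(1+\sum_{m\ne i,j,l}T_mK_{im})$. By (A.7), the latter bound has conditional $L_q$ norm at most $C/n_i$. The operator $\Delta_j$ annihilates the fit at $v=0$, the operator $\Delta_l$ annihilates it at $w=0$, and both have norm at most 2. Integrating the derivatives gives

$$\|\Delta_jg_i\|_*\le CK_{ij}/n_i,\qquad\|\Delta_l\Delta_jg_i\|_*\le CK_{ij}K_{il}/n_i^2 .$$

*Step 3: the leave-one-out sum.* Burkholder's inequality for the Doob martingale gives the Efron–Stein type bound $\|F\|_*^2\le C\sum_j\|\Delta_jF\|_*^2$ for mean-zero $F$. Apply it to $S=\sum_iD_ig_i$, for which

$$\Delta_jS=D_jg_j+S_j,\qquad S_j=\sum_{i\ne j}D_i\Delta_jg_i .$$

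The sum $S_j$ has mean zero given unit $j$. Revealing that unit first, we obtain $\|S_j\|_*^2\le C\sum_{l\ne j}\|\Delta_lS_j\|_*^2$, where

$$\Delta_lS_j=D_l\Delta_jg_l+\sum_{i\ne j,l}D_i\Delta_l\Delta_jg_i .$$

It follows that

$$\|S\|_*^2\le C\sum_i\|g_i\|_*^2+C\sum_{l\ne j}\frac{K_{lj}^2}{n_l^2}+C\sum_{l\ne j}\Big(\sum_{i\ne j,l}\frac{K_{ij}K_{il}}{n_i^2}\Big)^2 .$$

The second sum is at most $\sum_l1/n_l$. By Cauchy–Schwarz and (A.4), each square in the third is at most $C\sum_iK_{ij}K_{il}^2/n_i^3$. The third sum is therefore at most $C\sum_i1/n_i$. Using (A.4) again,

$$\|S\|_*^2\le C\big(1+\max_in_i\|g_i\|_*^2\big)/\det H .$$

Now (A.8) gives $\mathbb E|S/\sqrt n|^p\le Cn(n\det H)^{-p/2}$. Since $\sum_ig_i^2\le C\max_i(n_ig_i^2)/\det H$, the $p$th moment of $(n^{-1}\sum_ig_i^2)^{1/2}$ obeys the same bound. The expected maximum of either quantity over $\mathcal H^*$ is thus at most $C(n|\mathcal H^*|)^{1/p}n^{-(1-\gamma)/2}$. The set $\mathcal H^*$ does not depend on $p$, so a large $p$ proves both claims. □

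A.3. **Three Lemmas.** Let $\mathcal N_t(\eta,\mathcal H)$ be the $\eta$-covering number of $\{\mu_H(t,\cdot):H\in\mathcal H\}$ in the $L_1(\nu)$ norm of arm $t$.

**Lemma 1.** *If $\mathcal H\subset\mathcal H_n^{\rm all}$ is non-random and $\rho\le\delta\le C$ on $\mathcal H$, then*

$$\mathbb E\sup_{H\in\mathcal H}\sqrt n\Big|\hat\tau(H)-\frac1n\sum_i\psi_i(\mu)\Big|\le C\sum_{t}\int_0^\delta\sqrt{\log(1+\mathcal N_t(cv^2,\mathcal H))}\,dv+Cn^{-\kappa}.$$

*Proof.* By Theorem 1, it suffices to bound $n^{-1/2}\sum_iD_i(\mu_H-\mu)(X_i)$ over $\mathcal H^*$. The summands are bounded and have $L_2$ norm at most $C\delta$. Their squared $L_2$ distances are at most $C\|\mu_H-\mu_{\tilde H}\|_1$. For $m$ bounded mean-zero functions with $L_2$ norm at most $v$, the expected maximum of the absolute normalized sums is at most

$$Cv\sqrt{\log(1+m)}+C\log(1+m)/\sqrt n$$

(van der Vaart, 1998, Lemma 19.33). Chain through nets in $\mathcal H^*$ of $L_2$ radius $2^{-j}\delta$, $0\le j\le\log_2n$, and then to $\mathcal H^*$ itself. Each step has at most $n^C$ links. The second terms and the final step thus total at most $C(\log n)^2/\sqrt n$. The remaining terms are bounded by a multiple of the integral. □

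The next proof compares local averages with a dyadic martingale, as is done for ergodic averages by Jones et al. (1998). To allow arbitrary $\nu$ we shift the grid at random, a device used by Nazarov et al. (2003).

**Lemma 2.** *For every $P\in\mathcal P$, every $n$ and $\eta\in(0,1)$, $\mathcal N_t(\eta,\mathcal H_n^{\rm bal})\le(C/\eta)^C$.*

*Proof.* It suffices to find a cover of radius $C\eta$ when $\eta=2^{-q}$ and $2\sqrt dR\eta\le1$. Shift the dyadic cubes by $\xi$, uniform on $[0,1)^d$. For $j\ge0$, let $F_j(\xi,x)$ be the $\nu$-average of $\mu$ over the shifted cube of side $2^{-j}$ that contains $x$. The $F_j$ have orthogonal increments in $L_2(d\xi\otimes\nu)$. Hence $E_j=\iint F_j^2\,d\xi\,d\nu$ is nondecreasing, lies in $[0,1]$, and satisfies

$$\iint|F_l-F_j|\,d\xi\,d\nu\le|E_l-E_j|^{1/2}.\tag{A.9}$$

Say that $H$ has scale $j$ if $2^{-j-1}<\|H\|\le2^{-j}$. For such $H$ with $j\ge q$, write

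$$\mu_H-F_{j-q}=A_H(\mu-F_{j+q})+A_H(F_{j+q}-F_{j-q})+(A_HF_{j-q}-F_{j-q}).$$

Consider the first term. Because $H$ is balanced, $u$ varies by at most $2\sqrt dR\eta$ on a cube of side $2^{-j-q}$. So $Kz$ varies by at most $C\eta$ on each such cube, and vanishes on those not contained in $\{|u|\le2\}$. As $\mu-F_{j+q}$ integrates to zero on each cube, the first term is at most $C\eta\,\nu\{|u|\le2\}/k_H(x)$ in absolute value. Its $L_1$ norm is at most $C\eta$ by (A.5).

The second term has norm at most $C\|F_{j+q}-F_{j-q}\|_1$, also by (A.5). The third term is bounded. Since $A_H1=1$, it vanishes at $x$ whenever the ball of radius $2^{-j}$ around $x$ lies in one cube of side $2^{-j+q}$. For each $x$, this fails with probability at most $2d\eta$ over $\xi$. Averaging over $\xi$, with $\bar F_j=\int F_j\,d\xi$, we obtain

$$\|\mu_H-\bar F_{j-q}\|_1\le C\eta+C(E_{j+q}-E_{j-q})^{1/2}.$$

Call scale $j$ exceptional if $j<q$ or $E_{j+q}-E_{j-q}>\eta^2$. These differences sum to at most $2q$, so at most $q+2q\eta^{-2}$ scales are exceptional. Within one scale, $2^jH$ has eigenvalues in $[1/(2R),1]$. By (A.6), the fits at that scale are covered by $(C/\eta)^{d^2}$ balls of radius $C\eta$. The fits at all other scales lie within $C\eta$ of $\{\bar F_j:j\ge0\}$. By (A.9), this set is covered by $1+\eta^{-2}$ balls of radius $\eta$. □

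For unbalanced windows we pass to the spectral measure, as Talagrand (1996) does for ergodic averages, and use the sampling argument of Dudley (1978).

**Lemma 3.** *If $\int f_X^2\le\bar f$, then $\mathcal N_t(\eta,\mathcal H_n^{\rm all})\le(C/\eta)^C$ for every $n$ and $\eta\in(0,1)$.*

*Proof.* Each entry of $G_H/\det H$ and $b_H/\det H$ has the form $L_H(x)=\int\phi(u)g(x+Hu)\,du$. Here $\phi$ is Lipschitz with compact support, and $g\in\{\pi f_X,\mu\pi f_X\}$ has $\int g^2\le\bar f$. The function $\Phi(\zeta)=\int\phi(u)e^{iu'\zeta}du$ is Lipschitz, and $|\Phi(\zeta)|\le C/(1+|\zeta|)$. By Plancherel's theorem, there is a probability measure $Q$ such that

$$\int(L_H-L_{\tilde H})^2dx\le\bar f\int|\Phi(H\xi)-\Phi(\tilde H\xi)|^2Q(d\xi).$$

Suppose that $J\ge2$ functions $\xi\mapsto\Phi(H\xi)$ are $\eta$-separated in $L_2(Q)$. Any two differ by more than $\eta/2$ with $Q$-probability at least $c\eta^2$. By independent sampling and a union bound, there are $m\le C\eta^{-2}\log J$ points $\xi_s$ such that every pair differs by more than $\eta/2$ at one of them.

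Cut $\mathbb R^d$ by axis-parallel hyperplanes with spacing $c\eta$, out to distance $C/\eta$ from the origin. This uses at most $C\eta^{-2}$ hyperplanes, and $\Phi$ varies by at most $\eta/2$ on each cell, bounded or not. The cells that contain $H\xi_1,\dots,H\xi_m$ are determined by the signs of at most $Cm\eta^{-2}$ affine functions of $H$. These take at most $(Cm\eta^{-2})^{d^2}$ patterns, and our $J$ matrices have different patterns. Hence $J\le(C\eta^{-4}\log J)^{d^2}$, which implies $J\le(C/\eta)^C$.

Applying this to all entries, we can split $\mathcal H_n^{\rm all}$ into $(C/\eta)^C$ groups with the following property. For $H,\tilde H$ in the same group, the sum $\ell(x)$ of the absolute differences of the entries has $\int\ell^2dx\le C\eta^2$. By (A.1) and (A.2),

$$|\mu_H-\mu_{\tilde H}|\le C\min\{1,\ \ell\det H/k_H\}\le C(\ell\det H/k_H)^{1/2}.$$

Cauchy–Schwarz and (A.3) give $\|\mu_H-\mu_{\tilde H}\|_1\le C(\int\ell\,d\nu)^{1/2}\le C\sqrt\eta$. □

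A.4. **Proof of Theorem 2.** *Upper bounds.* We use Lemma 1 with $\delta=C$, together with $V_{\rm eff}\le C$. Case (i) follows from Lemma 2. In case (ii), each diagonal entry lies in $[1/n,1]$, so (A.6) gives $\mathcal N_t(\eta,\mathcal H_n^{\rm diag})\le(C\eta^{-1}\log n)^d$. In case (iii), apply Lemma 1 to $\mathcal H^*$, which has at most $n^C$ elements.

*Lower bound in (i).* Let $X$ be uniform on the unit ball, $\pi\equiv1/2$, and let both potential outcomes equal the sign of the first covariate. Then $\mu_I$ is continuous, while $\mu_{hI}=\mu$ at distance more than $h$ from the jump. So $\|\mu_{hI}-\mu_I\|_1>0$ for some fixed $h$. By unbiasedness,

$$B_n(\mathcal H_n^{\rm bal},P)\ge\tfrac12\sqrt n\,\mathbb E|\hat\tau(hI)-\hat\tau(I)|$$

for large $n$. This is bounded away from zero by Theorem 1 and the central limit theorem.

*A general construction.* Suppose we have a finite set $\Omega$, signs $s(\omega)$, and distinct points $x(\omega)$ in the open unit ball. Suppose also that for $k=1,\dots,J$ we have a matrix $H_k$ and a pairing $\sigma_k$ of $\Omega$, that is, an involution without fixed points. We require:

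- **(P1)** $|H_k^{-1}(x(\omega)-x(\omega'))|$ is at most $2/J$ if $\omega'=\sigma_k\omega$, and at least 2 if $\omega'\notin\{\omega,\sigma_k\omega\}$.
- **(P2)** For $k\ne l$, the average of $s(\sigma_k\omega)s(\sigma_l\omega)$ over $\Omega$ is at most $1/2$.

Draw $\omega$ uniformly, and draw $X$ uniformly from a ball around $x(\omega)$. Take the balls disjoint, inside the unit ball, and so small that (P1) holds for their points with bounds $3/J$ and 1, the first bound also applying within a ball. Let $\pi\equiv1/2$ and $Y(1)=Y(0)=(s(\omega)+e)/2$, where $e$ is an independent random sign. Then $\tau=0$ and $V_{\rm eff}=1$. The population fits in the two arms coincide, so $\psi_i(\mu_H)=2(2T_i-1)(Y_i-\mu_H(X_i))$.

The window of $H_k$ around a point in the ball of $\omega$ contains the balls of $\omega$ and $\sigma_k\omega$, and gives no weight to the others. On these two balls, $Kz$ and $KM$ are within $C/J$ of their values at zero. By (A.2),

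$$\big|\mu_{H_k}(X)-\tfrac14\big(s(\omega)+s(\sigma_k\omega)\big)\big|\le C/J .$$

Together with (P2), this gives, for large $J$,

$$\|\psi_i(\mu_{H_k})-\psi_i(\mu_{H_l})\|_{L_2}\ge1/4\qquad(k\ne l).\tag{A.10}$$

Let $Z$ be a centered Gaussian vector with the covariance of $(\psi_i(\mu_{H_k}))_{k\le J}$. Its variances lie in $[1,C]$. Sudakov's inequality gives $\mathbb E\max_kZ_k\ge c\sqrt{\log J}$, and the Gaussian Poincaré inequality gives ${\rm Var}(\max_kZ_k)\le C$.

For i.i.d. centered vectors in $\mathbb R^J$ with bounded entries and variances at least one, the Gaussian approximation of the normalized sum has error at most $C(\log^7(Jn)/n)^{1/6}$ over rectangles (Chernozhukov et al., 2017, Proposition 2.1). Suppose that $J\to\infty$, $J\le n$, and all $H_k\in\mathcal H_n^{\rm all}$. Then Theorem 1 yields

$$P\Big(\max_k\sqrt n(\hat\tau(H_k)-\tau)\ge c\sqrt{\log J}\Big)\to1 .$$

The negative part of this maximum is at most $\sqrt n|\hat\tau(H_1)-\tau|$, which has bounded mean. So the scaled bias of the maximizing rule is at least $c\sqrt{\log J}$. Since $\hat V\le C$, its interval has coverage tending to zero. It remains to construct the configurations. We place them in the plane of the first two coordinates.

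*Lower bound in (ii).* We use a digit-reversal set of the type due to Hammersley (1960). Let $J\ge4$ be even and $\Omega=\{0,1\}^J$, and let $\sigma_k$ flip the $k$th digit. Put

$$x(\omega)=\Big(\sum_{j=1}^J\omega_jJ^{-2j},\ \sum_{j=1}^J\omega_jJ^{-2(J+1-j)}\Big),$$

$$H_k={\rm diag}\big(J^{1-2k},\,J^{1-2(J+1-k)},\,J^{-1},\dots,J^{-1}\big).$$

Flipping digit $k$ changes each of the two rescaled coordinates by $1/J$. If two strings differ before digit $k$, their first coordinates differ by at least $J^{2-2k}/2$, which is $J/2\ge2$ after rescaling. If they differ after digit $k$, the same holds for the rescaled second coordinates. This proves (P1).

Let $s(\omega)=(-1)^{\omega_1\omega_2+\omega_3\omega_4+\cdots}$. Then $s(\sigma_k\omega)=s(\omega)(-1)^{\omega_{k'}}$, where $k'$ is the index multiplied with $k$ in the exponent. The averages in (P2) are therefore zero. Finally, $\|H_k\|\le1/J$ and $\det H_k=J^{-2J-d+2}$. The choice $J=2\lfloor\sqrt{\log n}\rfloor$ is thus admissible for large $n$, and gives $\log J\asymp\log\log n$.

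*Lower bound in (iii).* Let $\Omega=\mathbb Z_{2J}$. Let $x(\omega)=J^{-1}(\cos\omega\vartheta,\sin\omega\vartheta)$ be the vertices of a regular $2J$-gon with central angle $\vartheta$. Put $\sigma_k\omega=2k+1-\omega$. This is the reflection in the line spanned by the unit vector $v_k$ at angle $(k+\frac12)\vartheta$. Paired vertices have the same projection on $v_k$, and the projections of different pairs differ by at least

$$2J^{-1}\sin\vartheta\,\sin(\vartheta/2)\ge4J^{-3}.$$

So (P1) holds if $H_k$ has eigenvalue $J^{-3}$ along $v_k$ and eigenvalue 1 on its orthogonal complement.

With independent random signs, each average in (P2) has mean zero, and changing one sign moves it by at most $2/J$. By McDiarmid's inequality it exceeds $1/2$ with probability at most $e^{-J/16}$. Signs satisfying (P2) therefore exist for large $J$. The choice $J=\lfloor n^{\gamma/3}\rfloor$ is admissible, and gives $\log J\asymp\log n$. □

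A.5. **Proof of Theorem 3.** Combine Lemmas 1 and 3 with $V_{\rm eff}\le C$. □

A.6. **Proof of Theorem 4.** For uniformly continuous $f$, (A.1) shows that $\|A_Hf-f\|_1\to0$ as $\|H\|\to0$. Such functions are dense in $L_1(\nu)$, so (A.5) extends this to $\mu$. Since the fits are bounded,

$$\sup_{\|H\|\le h}\rho(H)\to0\quad\text{as }h\to0.\tag{A.11}$$

Thus $\|\hat H\|=o_P(1)$ implies $\rho(\hat H)=o_P(1)$.

Choose $\delta_n\to0$ with $P(\rho(\hat H)\le\delta_n)\to1$. Apply Lemma 1 to the matrices with $\rho(H)\le\delta_n$ in $\mathcal H_n^{\rm bal}$, in $\mathcal H_n^{\rm all}$, or in $\{\hat H\}$, for cases (a), (b) and (c) respectively. The covering numbers are at most $(C/\eta)^C$ in each case, by Lemma 2, by Lemma 3, or trivially. The integral therefore tends to zero, which gives the expansion.

Hoeffding's inequality and a union bound over $\mathcal H^*$ give

$$\frac1n\sum_i(\mu_H-\mu)^2(t,X_i)\le\rho(H)^2/\epsilon+o_P(1)$$

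uniformly in $H$. With (3.2), the mean square of $\psi_i(\hat\mu_{-i,\hat H})-\psi_i(\mu)$ is thus $o_P(1)$. The law of large numbers gives $\hat V(\hat H)=V_{\rm eff}+o_P(1)$, and the coverage statement follows from the central limit theorem. □

A.7. **Proof of Corollary 1.** By (3.2) and Hoeffding's inequality on $\mathcal H^*$, the criterion equals $\mathbb E((Y-\mu(T,X))^2)+\rho(H)^2+o_P(1)$ uniformly over $\mathcal H_n^{\rm all}$. Each of the three classes contains $n^{-\gamma/d}I$, at which $\rho\to0$ by (A.11). Hence $\rho(\hat H)=o_P(1)$, and Theorem 4 applies. □

A.8. **Proof of Theorem 5.** For $m\ge1$, take the distribution constructed for Theorem 2(ii) with an even $J_m\ge\exp(4^m)$, and call its matrices $H_{m,k}$. Its covariates can be taken to lie within $1/J_m\le2^{-m-4}$ of the origin. Translate them by $2^{-m}$ along the first axis. Let $P$ be the mixture of these distributions with weights $2^{-m}$. Then $P\in\mathcal P$, the covariates have a density, and $V_{\rm eff}=1$.

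Since $\|H_{m,k}\|\le1/J_m$, a window of $H_{m,k}$ centered in component $m$ meets no other component. For large $m$, (A.10) therefore holds under $P$ with lower bound $2^{-m/2}/4$.

Fix such an $m$. By Theorem 1 and the central limit theorem, $\max_k\sqrt n(\hat\tau(H_{m,k})-\tau)$ converges in distribution to a Gaussian maximum. This limit has variance at most $C$. By Sudakov's inequality, its mean is at least $c2^{-m/2}\sqrt{\log J_m}\ge c2^{m/2}$. Chebyshev's inequality gives

$$\liminf_{n\to\infty}P\Big(\max_k\sqrt n(\hat\tau(H_{m,k})-\tau)>\tfrac c2\,2^{m/2}\Big)\ge1-C2^{-m}.$$

Let $m_n\to\infty$ so slowly that all $H_{m_n,k}$ lie in $\mathcal H_n^{\rm diag}$ for large $n$ and the probability at $m=m_n$ tends to one. The rule that maximizes $\hat\tau(H_{m_n,k})$ over $k$ has the stated properties. □
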